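# On the Label Complexity of the Majority Bias in Demographic Parity-based Fair Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are deterministic, the most accurate classifier satisfying demographic parity (DP) copies the label distribution of the majority group. Lei, Gohari and Farnia proved this and proposed distributionally robust optimization over the sensitive attribute (SA-DRO) as a remedy. We ask how many labels each group must supply, before and after the remedy. We determine the minimax excess risk, up to constant factors and exponentially small terms, for every VC class and every finite label set, with known feature distributions and large samples.

For binary labels and VC dimension $d$, a majority with $n$ labeled examples contributes $d/n$. The minority contributes $b/n$, where $b\le d$ is a one-sided analogue of the model-theoretic dp-rank and can be zero. Once the SA-DRO ball contains the uniform weighting in its interior, both groups contribute $(b+\sqrt d)/n$. At the critical radius, $d$ drops out. With three or more groups, removing the bias turns $d/n$ into $d/n^2$. For deep ReLU networks with $W$ parameters, SA-DRO improves the worst-case rate from $W^2/n$ to $O(W/n)$.

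## 1 Introduction

A learner that enforces a fairness constraint has to decide how many examples to label in each demographic group. The usual analysis learns every group's labeling rule and then corrects the predictions. It therefore charges every group the full dimension of the hypothesis class.

Lei et al. [2024] showed that demographic parity (DP) does not treat the groups alike. If the label is determined by the features and one group holds more than half of the population, the optimal DP classifier imposes that group's label distribution on everyone. To counter this, they introduced SA-DRO, which minimizes the worst risk over a ball of group weightings. Their theorems concern the population optimum.

In this work, we study the statistical consequences of the bias. The optimal classifier makes no mistake on the majority, so every mistake a learner makes there is excess risk. On the minority, the constraint forces a constant fraction of mistakes in one direction. The learner may choose where these fall, and can put them on points whose labels it does not know. SA-DRO forces mistakes on the majority as well, and so extends this freedom to both groups.

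We determine what this freedom is worth. Suppose the labels are $\pm$, the majority has the higher positive rate, and the class has VC dimension $d$. With $n_0$ majority and $n_1$ minority labels, the minimax excess risk has the order of the row sums below. The *grid ranks* $b_+,b_-\le d$ are defined in Section 3.

| Objective | Majority term | Minority term |
|---|---|---|
| Standard DP, or uniform weighting outside the ball | $d/n_0$ | $b_-/n_1$ |
| Uniform weighting on the boundary | $b_+/n_0$ | $b_-/n_1$ |
| Uniform weighting in the interior | $(b_++\sqrt d)/n_0$ | $(b_-+\sqrt d)/n_1$ |

Our contributions are:

- Matching upper and lower bounds for each group under DP, including an exact criterion for when logarithmically many minority labels suffice.
- A phase transition for SA-DRO at the radius where the majority bias ends, for any number of labels.
- An extension to three or more groups, in which the term $d/n$ is paid only by the group whose label distribution is copied.

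## 2 Related Works

**Optimal DP classifiers.** Zhao and Gordon [2022] showed that the group errors of a DP classifier sum to at least the gap in base rates. Xian et al. [2023] identified the noiseless optimum with a total variation barycenter. Lei et al. [2024] showed that a majority determines it. We use this population picture throughout.

**Rates in fair learning.** Zeng et al. [2024] obtain minimax rates under smoothness and margin assumptions. The post-processing guarantee of Xian et al. [2023] charges the estimation error in every group, which in our binary setting gives $O(d/n_0+d/n_1)$. We know of no earlier work in which DP or SA-DRO assigns different dimensions to different groups.

**Asymmetric errors.** One-sided learning goes back to Natarajan [1987]. Our treatment of grid rank zero is the closure algorithm, together with Hanneke's [2024] relation between closures and the centered star number. Trade-offs between the two error types appear in apple tasting [Helmbold et al., 2000; Devale et al., 2026] and in Neyman–Pearson classification [Kalan and Kpotufe, 2024]. The grid rank is a one-sided version, for a single class, of the patterns that define dp-rank; see Guingona and Hill [2011].

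**Techniques.** We use the one-inclusion graph of Haussler et al. [1994], its version for partial concepts [Alon et al., 2021], and greedy orientation as in Brukhim et al. [2022]. Base rates are estimated by the difference estimator of survey sampling, also used by Angelopoulos et al. [2023]. Baldin and Reiß [2016] found a similar square-root gain when estimating the volume of a convex body rather than the body itself.

## 3 Preliminaries

### 3.1 Fair Learning from Labeled Samples

Let $\mathcal X$ be countable and let $\mathcal Y$ have $m\ge2$ labels. Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have at least two members. For each $y$, the sets $\{h=y\}$ with $h\in\mathcal H$ are assumed to form a VC class.

For the lower bounds only, we assume that each label $y$ has an *anchor*: a point that all of $\mathcal H$ labels $y$. Adjoining anchors changes none of the dimensions below.

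An *instance* gives each group $s$ a feature distribution $\mu_s$ and a labeling rule $h_s\in\mathcal H$. Let $p_s$ be the group's label distribution. The learner knows $\mathcal H$, the group proportions and the $\mu_s$, as if unlabeled data were unlimited. It receives $n_s$ independent labeled examples from group $s$.

The learner outputs a randomized classifier $\widehat Y=f(X,S)$. Write $q_s$ for its output distribution in group $s$ and $e_s$ for its error rate there. On every sample, $f$ must satisfy

$$\mathrm{DDP}(f):=\sum_{y,s}\bigl|P(\widehat Y=y\mid S=s)-P(\widehat Y=y)\bigr|\le\epsilon .$$

For two groups, $\mathrm{DDP}(f)=2\,\mathrm{TV}(q_0,q_1)$, whatever their proportions.

### 3.2 Robust Risk and Minimax Rates

Let $\mathcal Q$ be a closed convex set of group weightings containing the true one, and put

$$R(f)=\max_{w\in\mathcal Q}\sum_s w_se_s .$$

A singleton gives standard DP-based learning, and a divergence ball gives SA-DRO. Let $R^*$ be the least risk among all randomized classifiers meeting the constraint. For a family of instances, define

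$$\mathcal E=\inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\,[R(f)-R^*].$$

We write $\mathcal E\asymp\Phi$ if

$$c\,\Phi\le\mathcal E\le C\,\Phi+e^{-c'\min_s n_s}\qquad\text{whenever }\min_sn_s\ge n^*,$$

where **$c,C>0$ do not depend on $\mathcal H$**. The constants $c'>0$ and $n^*$ may depend on everything except the sample sizes.

### 3.3 Dimensions

For labels $y\ne z$, let $d_{yz}$ be the largest size of a set on which $\mathcal H$ realizes every $\{y,z\}$-valued labeling. Put $d=\max d_{yz}$. For disjoint $A,B\subseteq\mathcal Y$, let $d_A$ be the maximum over pairs inside $A$, and $d_{AB}$ the maximum over $y\in A$, $z\in B$. An empty maximum is zero.

**Definition 1.** A *$(b,N)$-grid* for a class $\mathcal C$ of sets consists of $b$ disjoint rows of $N$ points with the following property: for every choice of one point per row, some member of $\mathcal C$ meets the union of the rows in exactly the chosen points. The *grid rank* of $\mathcal C$ is the largest $b\ge0$ for which $(b,N)$-grids exist for all $N$.

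Let $b_y$ be the grid rank of $\{\{h\ne y\}:h\in\mathcal H\}$, and let $b_A=\max_{y\in A}b_y$. When $N\ge 2$, a set with one point from each row is shattered, so the grid rank is at most the VC dimension. Finite classes have grid rank zero. For a nonempty proper subset $D\subset\mathcal Y$, define

$$\kappa(D)=b_D+d_{\mathcal Y\setminus D}.$$

For binary labels, $d$ is the VC dimension and $\kappa(\{y\})=b_y$.

## 4 Label Complexity of DP-based Fair Supervised Learning

Consider two groups, with $P(S=0)=\frac12+\delta$ and $0<\delta<\frac12$. Fix a partition of $\mathcal Y$ into nonempty sets $A,B$, and numbers $0<\gamma\le 1/(2m^2)$ and $0\le\epsilon\le\gamma$. We consider all instances with

$$p_0(y)-p_1(y)\ge\gamma\quad(y\in A),\qquad p_1(y)-p_0(y)\ge\gamma\quad(y\in B).\tag{1}$$

Thus $A$ contains the labels that are more frequent in the majority, and the DP constraint is active.

**Theorem 1.** *For standard DP-based learning on the instances (1),*

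$$\mathcal E\asymp\frac d{n_0}+\frac{\kappa(B)}{n_1}.$$

*The constant $C$ depends only on $m$, and $c$ only on $m$ and $\delta$.*

*Proof.* See Appendix A.3. ∎

**Corollary 1.** *As $\xi\to0$, reaching excess risk $\xi$ takes $\Theta(d/\xi)$ majority labels. It takes $\Theta(\kappa(B)/\xi)$ minority labels if $\kappa(B)>0$, and $O(\log(1/\xi))$ if $\kappa(B)=0$.*

The two parts of $\kappa(B)=b_B+d_A$ correspond to two tasks. Many minority members with labels in $B$ must receive a label in $A$ anyway. The learner therefore only needs to find enough points that it can safely label in $B$, which costs $b_B$. It must also tell the labels of $A$ apart, which costs $d_A$.

## 5 Label Complexity under Distributionally Robust Optimization

Let $\omega=\min_{w\in\mathcal Q}w_0$ be the smallest weight that the ball gives to the majority. For the $\chi^2$-ball of radius $r$, we have $\omega=\frac12$ exactly when $r=4\delta^2/(1-4\delta^2)$.

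**Theorem 2.** *On the instances (1),*

$$\mathcal E\asymp\begin{cases}\dfrac{d}{n_0}+\dfrac{\kappa(B)}{n_1}&\text{if }\omega>\frac12,\\[3mm]\dfrac{\kappa(A)}{n_0}+\dfrac{\kappa(B)}{n_1}&\text{if }\omega=\frac12,\\[3mm]\dfrac{\kappa(A)+\sqrt{d_{AB}}}{n_0}+\dfrac{\kappa(B)+\sqrt{d_{AB}}}{n_1}&\text{if }\omega<\frac12.\end{cases}$$

*The constant $C$ depends only on $m$, and $c$ only on $m$, $\delta$ and $\omega$.*

*Proof.* See Appendix A.3. ∎

When $\omega>\frac12$, the majority's labeling rule is still the target. When $\omega<\frac12$, the optimum equalizes the two error rates. The learner must then estimate the numbers $p_s(A)$, which can be done to accuracy $\sqrt{d_{AB}}/n_s$. When $\omega=\frac12$, a whole segment of output distributions is optimal, so even this estimate is unnecessary.

**Remark 1.** Lei et al. [2024] formulate SA-DRO with a penalty. Theorem 2 with $\epsilon=0$ also holds for the unconstrained objective $R+\lambda\,\mathrm{DDP}$ when $\lambda\ge\frac12$. Indeed, changing a fraction $\mathrm{DDP}(f)/2$ of one group's predictions makes $f$ exactly fair, and this does not increase the objective.

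### 5.1 Extension to Three or More Groups

With two groups, the VC dimension leaves the $1/n$ term only at one radius. With more groups, this can happen on an interval of radii.

Take labels $\pm$, $\epsilon=0$, and $k\ge3$ groups with positive proportions $\pi_s$. Identify a label distribution with its probability of $+$. Let

$$\mathcal Q=\Bigl\{w:\sum_s\frac{(w_s-\pi_s)^2}{\pi_s}\le r\Bigr\},\qquad 0\le r<\min_s\frac{\pi_s}{1-\pi_s}.$$

The bound on $r$ keeps all weights positive. The least risk at common output rate $q$ is the convex function

$$\Psi(q,p)=\max_{w\in\mathcal Q}\sum_sw_s|q-p_s| .$$

Fix $p^\circ\in(0,1)^k$ with distinct coordinates, and let $q^\circ$ minimize $\Psi(\cdot,p^\circ)$. Put $\beta_s=b_+$ if $p_s^\circ>q^\circ$, and $\beta_s=b_-$ if $p_s^\circ<q^\circ$.

**Theorem 3.** *Consider all instances with $\max_s|p_s-p^\circ_s|\le\eta$. There are $\eta,c,C>0$, depending only on $\pi,r,p^\circ$, for which the following hold.*

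*(a) If $q^\circ=p_j^\circ$ and both one-sided derivatives of $\Psi(\cdot,p^\circ)$ are nonzero there, then*

$$\mathcal E\asymp\frac d{n_j}+\sum_{s\ne j}\frac{\beta_s}{n_s}.$$

*(b) If $r>0$ and $q^\circ$ differs from every $p^\circ_s$, then for all sufficiently large samples*

$$c\Bigl(\sum_s\frac{\beta_s}{n_s}+\frac d{\max_sn_s^2}\Bigr)\le\mathcal E\le C\Bigl(\sum_s\frac{\beta_s}{n_s}+\frac d{\min_sn_s^2}\Bigr).$$

*Proof.* See Appendix A.4. ∎

For example, take $\pi=(0.6,0.2,0.2)$ and $p^\circ=(0.8,0.3,0.2)$. Differentiating formula (8) below shows that (a) holds, with $j$ the majority, for $r<46/1089$. Case (b) holds for $46/1089<r<1/4$.

## 6 Examples

**Finite classes and thresholds.** Take binary labels and $n$ examples per group. Both grid ranks vanish for these classes. As the ball grows, the two-group rate passes from $\Theta(d/n)$, through an exponentially small value, to $\Theta(\sqrt d/n)$. In Theorem 3(b), the rate is $\Theta(d/n^2)$.

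**Boxes.** Let $\mathcal H$ label axis-parallel boxes in $\mathbb Q^\ell$ by $+$. A box can exclude a single point of a finite set only if that point is the unique extreme in one of $2\ell$ directions. Hence $b_+=0$, and a minority with the higher positive rate needs only logarithmically many labels.

**Neural networks.** The VC dimension of a ReLU network can grow with its depth. The grid rank has a bound that does not.

**Corollary 2.** *Let $\mathcal H$ consist of the binary classifiers computed on rational inputs by a ReLU architecture with $W$ parameters, with anchors adjoined. In Theorem 2, the minority term is always $O(W/n_1)$. The majority term is $O(W/n_0)$ if $\omega\le\frac12$. For some architectures, it is $\Theta(W^2/n_0)$ if $\omega>\frac12$.*

*Proof.* Fix $N$ inputs. For each input and each activation pattern, every pre-activation is a polynomial of bounded degree in the parameters. The signs of these $O(N)$ polynomials determine the labeling. Warren's [1968] bound therefore allows $O(N^W)$ labelings, with a constant depending on the architecture. A $(b,N)$-grid has $N^b$ labelings on $bN$ points, so $b_\pm\le W$.

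Moreover, $d=O(W^2)$ always, and some architectures shatter $\Omega(W^2)$ rational inputs [Bartlett et al., 2019]. Apply Theorem 2. ∎

## 7 Conclusion

The group whose label distribution a DP classifier copies must be learned at the full VC rate. For the other groups, forced mistakes absorb part of the learner's uncertainty, and the grid rank measures what remains. Removing the majority bias therefore also changes how fast the optimum can be approached. Natural next questions concern noisy labels and classifiers that cannot observe the sensitive attribute.

## Limitations and Broader Impact

We assume realizable labels and known feature distributions, and our learners need not be efficient. The threshold $n^*$ depends on the class and may be very large. Each excess risk is measured against the optimum of its own objective, so a faster SA-DRO rate does not mean a lower average error.

The minority needs few labels because DP already forces many mistakes on it. Our results are thus a warning that data collection guided by the DP risk alone may neglect this group.

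## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
- N. Baldin, M. Reiß. Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.*, 2016.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
- T. Devale, R. Phillips, A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.
- P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 1964.
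- V. Guingona, C. D. Hill. On VC-density over indiscernible sequences. arXiv:1108.2554, 2011.
- S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. COLT, 2024.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*, 1994.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Inform. Comput.*, 2000.
- M. Kalan, S. Kpotufe. Distribution-free rates in Neyman–Pearson classification. arXiv:2402.09560, 2024.
- H. Lei, A. Gohari, F. Farnia. On the inductive biases of demographic parity-based fair learning algorithms. UAI, 2024.
- B. Natarajan. On learning Boolean functions. STOC, 1987.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- R. Xian, L. Yin, H. Zhao. Fair and optimal classification via post-processing. ICML, 2023.
- X. Zeng, G. Cheng, E. Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216, 2024.
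- H. Zhao, G. Gordon. Inherent tradeoffs in learning fair representations. *JMLR*, 2022.

## A Appendix: Proofs

We use three published results.

- **(F1)** [Haussler et al., 1994] The one-inclusion graph of a family of subsets of a finite set joins members that differ in one point. If the family has VC dimension $V$, its edges can be assigned to endpoints so that each member receives at most $V$.
- **(F2)** [Blumer et al., 1989] Draw $n$ examples labeled by a member of a class of VC dimension $V$. The probability that some consistent member has error above $t$ is at most $2(2n+1)^V2^{-nt/2}$.
- **(F3)** [Erdős, 1964] For fixed $k,t$, a $k$-uniform hypergraph on $N$ vertices with no complete $k$-partite subhypergraph having parts of size $t$ has $O(N^{k-t^{1-k}})$ edges.

Sections A.1 and A.2 concern one group, so we omit its index. For a nonempty proper $D\subset\mathcal Y$, let the *cost* of predicting $\hat y$ when the label is $y$ be

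$$\mathbf 1[\hat y\ne y]+\mathbf 1[\hat y\in D]-\mathbf 1[y\in D].$$

Correct predictions cost zero, as do mistakes from $D$ into $D^c$. Every other mistake costs 1 or 2. The expected cost $K_D$ satisfies

$$e=p(D)-q(D)+K_D.\tag{2}$$

### A.1 Upper Bounds for One Group

**Lemma 1.** *Let $g$ have output distribution $\rho$. Let $q$ be a distribution with $q\le\rho$ on $D$ and $q\ge\rho$ on $D^c$. Then $g$ can be post-processed to have output distribution $q$ without increasing $K_D$.*

*Proof.* Keep a prediction $y\in D$ with probability $q(y)/\rho(y)$. Otherwise redraw it from $D^c$ proportionally to $q-\rho$. Such a change lowers the second term of the cost by one and raises the first by at most one. ∎

**Lemma 2.** *Let $\mathcal C$ have grid rank $b$, and let the target set belong to $\mathcal C$. Some learner has expected false-negative mass at most $b/(n+1)$ and expected false-positive mass $O(n^{-\alpha})$. Here $\alpha>0$ and the implied constant depend only on $\mathcal C$.*

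*If $b=0$, some learner has no false negatives, and its false-positive mass exceeds any fixed positive number with exponentially small probability.*

*Proof.* Put $k=b+1$ and choose $t$ such that no $(k,t)$-grid exists. On any set of at most $n+1$ points, the $k$-element traces of $\mathcal C$ form a hypergraph to which (F3) applies. So there is an integer $a\ge k$ such that these traces always number fewer than $\binom ak$, with $a=O(n^{1-\alpha})$ and $\alpha=t^{1-k}/k$.

*An asymmetric orientation.* Consider the one-inclusion graph of the traces of $\mathcal C$ on a set $P$ of at most $n+1$ points. Each edge has a lower end $T$ and an upper end $T\cup\{x\}$. Repeat the following steps while either applies:

- If a vertex is the lower end of between 1 and $a$ remaining edges, assign these edges to it and delete them.
- If a vertex is the upper end of between 1 and $b$ remaining edges, assign these edges to it and delete them.

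Each vertex receives at most $a$ edges as a lower end and at most $b$ as an upper end.

Suppose some edges remain. Among them, every lower end has at least $a+1$ upward edges, and every upper end has at least $k$ downward edges. Start from an upper end $T_0$. For $i=1,\dots,k$, move down from $T_{i-1}$ along a remaining edge by removing a point $x_i\notin\{z_1,\dots,z_{i-1}\}$. Then move up along a remaining edge by adding a point $z_i\notin T_0$, and call the result $T_i$.

The downward move exists because $i-1<k$, and necessarily $x_i\in T_0$. The only points of $T_0$ that an upward move could add are $x_1,\dots,x_i$. Hence there are at least $a+1-i$ choices of $z_i$.

We obtain at least $a(a-1)\cdots(a-k+1)$ sequences, and so at least $\binom ak$ distinct sets $T_k\setminus T_0=\{z_1,\dots,z_k\}$. These are $k$-element traces on $P\setminus T_0$, contradicting the choice of $a$. Thus every edge is assigned.

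*The learner.* Fix such an assignment for each $P$. Given a test point, let $P$ consist of it and the sample points. If only one trace fits the sample, follow that trace. Otherwise two traces fit and form an edge, and we follow the end to which the edge is not assigned.

An error requires the edge to be assigned to the true trace. Among the $n+1$ ways of leaving out one example, at most $b$ therefore give a false negative and at most $a$ give a false positive. Exchangeability proves the first claim.

*Rank zero.* If unions of members of $\mathcal C$ shatter a set, each singleton of that set is a trace of $\mathcal C$. When $b=0$, these unions therefore have VC dimension less than $t$. The union of all consistent members contains the target and is itself consistent. Apply (F2). ∎

**Lemma 3.** *Fix $D$ and $\theta>0$. For large $n$, a learner knowing $\mu$ can produce each of the following, with $C$ depending only on $m$:*

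1. *a classifier with $\mathbb EK_D\le C\kappa(D)/n$ and $P(e>\theta)\le e^{-c'n}$;*
2. *a classifier with $\mathbb Ee\le Cd/n$ and $P(e>\theta)\le e^{-c'n}$;*
3. *an estimate $\tilde p$ with $\mathbb E(\tilde p-p(D))^2\le Cd_{DD^c}/n^2$.*

*Proof.* For each pair $y\ne z$, keep the examples labeled $y$ or $z$. Apply the one-inclusion predictor given by (F1) to the $\{y,z\}$-valued traces on these examples and the test point. If no trace fits, predict either label. By the leave-one-out argument, the probability that the test label lies in $\{y,z\}$ and is mispredicted is at most $d_{yz}/(n+1)$. Call this event a *failure*. Say that $y$ *beats* $z$ at a point if this predictor outputs $y$ there.

*Expected losses.* For item 2, let $g$ predict a label that beats all others, and any label if none does. It errs only on a failure, so $\mathbb Ee(g)\le m^2d/n$.

For item 1, learn each set $\{h\ne y\}$ with $y\in D$ by Lemma 2. If a point lies outside one of the learned sets, let $g$ predict the corresponding $y$. Otherwise predict a label of $D^c$ that beats the rest of $D^c$, or any label of $D^c$ if none does. A positive cost requires a false negative or a failure within $D^c$. An error requires one of these or a false positive. Therefore, for some $\alpha\in(0,1]$,

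$$\mathbb EK_D(g)\le 2m^2\kappa(D)/n,\qquad \mathbb Ee(g)=O(n^{-\alpha}).$$

*Tails.* If $\kappa(D)=0$, the second learner of Lemma 2 gives item 1 directly. Otherwise, and for item 2, train $g$ on half of the sample and choose $\hat h\in\mathcal H$ consistent with the other half. By (F2), applied to each label, $\mathbb Ee(\hat h)=O(\log n/n)$ and $P(e(\hat h)>\theta/3)$ is exponentially small.

Output $g$ if $\mu(g\ne\hat h)\le2\theta/3$, and $\hat h$ otherwise. When $e(\hat h)\le\theta/3$, the output has error at most $\theta$. Its cost and its error exceed those of $g$ by at most

$$2e(\hat h)\,\mathbf 1[e(g)>\theta/3]+2\cdot\mathbf 1[e(\hat h)>\theta/3].$$

By independence and Markov's inequality, this has expectation $o(1/n)$. It is absorbed for large $n$, since $\kappa(D)\ge1$ in item 1 and $d\ge1$ in item 2.

*Estimation.* Train the pair predictors on half of the sample. Let $\psi(x)$ indicate that some label of $D$ beats every label of $D^c$ at $x$. It equals $\mathbf 1[h(x)\in D]$ unless a pair in $D\times D^c$ fails. Using the remaining $n'$ examples, put

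$$\tilde p=\mathbb E_\mu\psi+\frac1{n'}\sum_i\bigl(\mathbf 1[y_i\in D]-\psi(x_i)\bigr).$$

Given $\psi$, this is unbiased and has variance at most $\mu(\psi\ne\mathbf 1[h\in D])/n'$. Taking expectations proves item 3. ∎

### A.2 Lower Bounds for One Group

**Lemma 4.** *Fix $D$, numbers $\eta,\theta\in(0,1)$, and a label distribution $p^\circ$ that is positive on $D$. Let $n$ be large. For each item below, there are a fixed $\mu$ and a prior on $h$, with $\mathrm{TV}(p,p^\circ)\le\eta$ always, under which the item holds for every learner. The learner may also use data independent of $h$ and of its sample.*

1. *$\mathbb Ee\ge d/(8n)$.*
2. *$\mathbb EK_D\ge d_{D^c}/(8n)$.*
3. *$\mathbb E|\tilde p-p(D)|\ge\sqrt{d_{DD^c}}/(14n)$ for every estimate $\tilde p$, and $\mathbb E\,\mathrm{Var}(p(D)\mid\text{data})\ge d_{DD^c}/(32n^2)$.*
4. *For any given $y\in D$, $\ \mathbb E\bigl[K_D+(\theta-q(y))_+\bigr]\ge\theta^2b_y/(10n)$.*

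*Proof.* For items 1–3 we use the classical shattering construction. Take a pair $y,z$ attaining the relevant dimension, and a set of $d_{yz}$ points witnessing it. Give each point mass $1/(2n)$, and put the remaining mass on the anchors proportionally to $p^\circ$. Label the points independently and uniformly by $y$ or $z$. Then $\mathrm{TV}(p,p^\circ)\le d_{yz}/(2n)$.

The number $U$ of unsampled points satisfies $U\le d_{yz}$ and $\mathbb EU\ge d_{yz}/2$. Each is mispredicted with probability at least $\frac12$. This gives item 1. It also gives item 2, because every mistake on a label of $D^c$ costs at least one.

For item 3, given the data, $p(D)$ is a constant plus $\mathrm{Bin}(U,\frac12)/(2n)$. Its variance is $U/(16n^2)$. By symmetry and Khintchine's inequality, its mean distance from any number is at least $\sqrt{U/3}/(4n)$. Finally, the two bounds on $U$ give $\mathbb E\sqrt U\ge\sqrt{d_{yz}}/2$.

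For item 4, assume $b=b_y\ge1$ and set $N=\lceil4n/(\theta b)\rceil$. In a grid for $\{h\ne y\}$, call the chosen point of a row its *spike*. We first make the label of each spike depend only on its row. Start from a much larger grid, fix one hypothesis for each choice of spikes, and color that choice by the spikes' labels. Some color has density at least $m^{-b}$. By (F3), it contains all the choices from a $(b,N)$-subgrid $\Gamma$.

Spread mass $p^\circ(y)$ uniformly on $\Gamma$, and give mass $p^\circ(z)$ to the anchor of each $z\ne y$. Choose the spikes independently and uniformly. Then $\mathrm{TV}(p,p^\circ)\le1/N$.

Let $Z$ be the set of unsampled points in rows whose spike is unsampled. Given the data, each point of $Z$ is a spike with probability at least $1/N$. The anchors in use never have label $y$, and predicting $y$ wrongly costs at least one. Hence

$$\mathbb E[K_D\mid\text{data}]\ge\frac{q(y)-\mu(\Gamma\setminus Z)}N.$$

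A grid point lies outside $Z$ only if it or its row's spike is sampled. This has probability at most $2n/(bN)\le\theta/2$. Since $(\theta-q(y))_+\ge(\theta-q(y))/N$, the expectation in item 4 is at least $\theta/(2N)$. For large $n$, this is at least $\theta^2b/(10n)$. ∎

### A.3 Proofs of Theorems 1 and 2

Theorem 1 is the case $\omega=\frac12+\delta$ of Theorem 2. Put $\tau=\epsilon/2$ and $G=p_0(A)-p_1(A)-\tau\ge\gamma/2$. Write $K_0$ for $K_A$ in group 0, and $K_1$ for $K_B$ in group 1. A feasible classifier has slack $\sigma:=\tau-q_0(A)+q_1(A)\ge0$. By (2),

$$e_0+e_1=G+\sigma+K_0+K_1,\tag{3}$$

$$e_0-e_1=p_0(A)+p_1(A)-q_0(A)-q_1(A)+K_0-K_1.\tag{4}$$

**Step 1: a family of fair classifiers.** Suppose $g_0,g_1$ have errors at most $\gamma/8$ and output distributions $\rho_0,\rho_1$. Then $\rho_0-\rho_1$ is positive on $A$ and negative on $B$, and $\widehat G:=\rho_0(A)-\rho_1(A)-\tau>0$. For $t\in[0,\widehat G]$, put

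$$v=\frac{\rho_0-\rho_1}{\rho_0(A)-\rho_1(A)},\qquad q_0=\rho_0-tv,\qquad q_1=\rho_1+(\widehat G-t)v.$$

Both $q_s$ lie on the segment from $\rho_0$ to $\rho_1$, and $q_0-q_1=\tau v$. Lemma 1 realizes them without increasing the costs. The resulting classifier is feasible, has $\sigma=0$, and satisfies

$$e_0=u+K_0,\qquad e_1=G-u+K_1,\qquad u=t+p_0(A)-\rho_0(A).\tag{5}$$

Taking $g_s=h_s$ shows that every error pair $(u,G-u)$ with $0\le u\le G$ is feasible.

**Step 2: the excess risk.** If $\omega\ge\frac12$, the pair $(0,G)$ has risk $(1-\omega)G$. Evaluating any classifier at the weight $w_0=\omega$ and using (3) shows that this is $R^*$, and that

$$R-R^*\ge(1-\omega)(\sigma+K_0+K_1)+(2\omega-1)e_0.\tag{6}$$

Equality holds when $e_0\le e_1$.

If $\omega<\frac12$, the pair $(G/2,G/2)$ has risk $G/2$. Evaluating at $w_0=\omega$ and $w_0=\frac12+\delta$ shows that this is $R^*$, and that

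$$R-R^*\ge\tfrac12(K_0+K_1)+\min\{\tfrac12-\omega,\delta\}\,|e_0-e_1|.\tag{7}$$

**Step 3: upper bounds.** Learn $g_0$ and $g_1$ by Lemma 3(1) with $\theta=\gamma/8$, using $D=A$ and $D=B$ respectively. If $\omega>\frac12$, use Lemma 3(2) for $g_0$ instead.

The learner can check the sign conditions of Step 1, including $\widehat G>0$. If they fail, it outputs a constant classifier, so its output is always feasible. Outside an event of exponentially small probability, both errors are at most $\gamma/8$. We assume this from now on.

If $\omega\ge\frac12$, take $t=0$. Then $e_0=e(g_0)\le G/2\le e_1$, so (6) is an equality with $\sigma=0$. Lemma 3 gives the first two rates, using $K_0\le2e_0$ when $\omega>\frac12$.

If $\omega<\frac12$, the value

$$t^*=\rho_0(A)-\tfrac12\bigl(p_0(A)+p_1(A)+\tau\bigr)$$

gives $u=G/2$. It lies in $[0,\widehat G]$, because $t^*$ and $\widehat G-t^*$ are both within $\gamma/8$ of $G/2$. Choose $t$ by replacing each $p_s(A)$ with its estimate $\tilde p_s$ from Lemma 3(3), and clipping to $[0,\widehat G]$. By (5),

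$$R-R^*\le\max_se_s-\tfrac G2\le K_0+K_1+\tfrac12\sum_s|\tilde p_s-p_s(A)|.$$

Lemma 3 gives the third rate.

**Step 4: lower bounds.** It suffices to prove each of the boundedly many terms separately. For the minority terms, let group 0 be uniform on the $m$ anchors. Apply Lemma 4 to group 1 with $D=B$, with $p^\circ$ uniform on $B$, and with $\eta=1/(2m^2)$. The gaps between $p_0$ and $p^\circ$ are at least $1/m^2$, so every resulting instance satisfies (1).

By (6) and (7), $R-R^*\ge c(K_0+K_1)$ in all three cases. Item 2 therefore gives the term $d_A/n_1$.

For $y\in B$, every mistake on label $y$ in group 0 costs at least one. Hence

$$q_1(y)\ge q_0(y)-\tau\ge\tfrac1m-K_0-\tau\ge\tfrac1{2m}-K_0.$$

Item 4 with $\theta=1/(2m)$ gives the term $b_B/n_1$.

If $\omega<\frac12$, then (4) and (7) give $R-R^*\ge c\,|\tilde p-p_1(A)|$ for the estimate $\tilde p=q_0(A)+q_1(A)-p_0(A)$. Here $p_0$ is fixed and known. Item 3 gives the term $\sqrt{d_{AB}}/n_1$.

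Exchanging the groups, and $A$ with $B$, gives the corresponding majority terms. If $\omega>\frac12$, then (6) and item 1 also give $d/n_0$. ∎

### A.4 Proof of Theorem 3

All weights in $\mathcal Q$ are bounded below by a positive constant. By Cauchy–Schwarz, the risk of an error vector $e$ is

$$R(e)=\mathbb E_\pi e+\sqrt{r\,\mathrm{Var}_\pi e}.\tag{8}$$

Three distinct numbers cannot be equidistant from $q$. For small $\eta$, the function $R$ is therefore smooth at every vector $(|q-p_s|)_s$, and its gradient is the maximizing weighting. We have $R(f)\ge\Psi(q,p)$ and $R^*=\min_q\Psi(q,p)$. Also, $R(e)-R(e')\le\max_s(e_s-e'_s)$.

For $p_s^\circ\ne q^\circ$, put $\sigma_s=\mathrm{sign}(q^\circ-p_s^\circ)$. Let $K_s$ be the cost in group $s$, with $D=\{-\}$ if $\sigma_s=1$ and $D=\{+\}$ otherwise. Then $\kappa(D)=\beta_s$, and (2) becomes

$$e_s=\sigma_s(q-p_s)+K_s.\tag{9}$$

Let $\theta=\frac12\min_s\min\{p_s^\circ,1-p_s^\circ\}$ and take $\eta\le\theta$. Outside the range of the $p_s$, the function $\Psi(\cdot,p)$ has slope $\pm1$. Hence

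$$R-R^*\ge(\theta-q)_++(\theta-(1-q))_+.\tag{10}$$

For lower bounds, we apply Lemma 4 to one group and place the others on the anchors with rates $p_s^\circ$. For upper bounds, we apply Lemma 3 with a sufficiently small fixed error tolerance. The hypotheses of Lemma 1 then hold outside an exponentially unlikely event. When they fail, the learner outputs a constant classifier.

**Case (a).** Let $w$ be the gradient of $R$ at $(|p_j-p_s|)_s$. The one-sided derivatives of $\Psi(\cdot,p)$ at $p_j$ are $\sum_{s\ne j}w_s\sigma_s\pm w_j$. By hypothesis and continuity,

$$\Delta:=w_j-\Bigl|\sum_{s\ne j}w_s\sigma_s\Bigr|$$

is bounded below by a positive constant when $\eta$ is small. In particular, $R^*=\Psi(p_j,p)$. Evaluate a classifier at $w$, and use (9) and $|q-p_j|\le e_j$. This gives

$$R-R^*\ge\Delta e_j+\sum_{s\ne j}w_sK_s.$$

Together with (10), items 1 and 4 of Lemma 4 give the lower bound.

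For the upper bound, use Lemma 3(2) in group $j$ and Lemma 3(1) elsewhere. Use Lemma 1 to move the other groups to the output rate of group $j$. By (9), the excess risk is at most $e_j+\sum_{s\ne j}K_s$, whose expectation has the stated order.

**Case (b).** The minimizer $q^\circ$ lies in the range of the $p_s^\circ$, so both signs $\sigma_s$ occur. Thus $\mathrm{Var}_\pi(\sigma_s(q-p_s))$ is a quadratic in $q$ with positive leading coefficient. It has no real zero, since two groups with different rates share a sign. Its square root therefore has positive second derivative.

By (8) and the implicit function theorem, $\Psi(\cdot,p)$ has a unique minimizer $q^*(p)$, which is smooth near $p^\circ$. The difference $\Psi(q,p)-R^*$ lies between two constant multiples of $(q-q^*(p))^2$ for $q$ near $q^\circ$. By convexity, the lower bound extends to all $q\in[0,1]$ with a smaller constant.

At the optimum, the gradient $w$ of $R$ satisfies $\sum_sw_s\sigma_s=0$. So (9) gives $R-R^*\ge\sum_sw_sK_s$. With (10), Lemma 4(4) yields each term $\beta_s/n_s$.

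Adding a constant to all the $p_s$ adds the same constant to $q^*$. For small $\eta$, some group $s$ therefore has $\partial q^*/\partial p_s\ge1/(2k)$ throughout the neighborhood. Under the prior of Lemma 4(3) for this group,

$$\mathbb E(q-q^*)^2\ge\mathbb E\,\mathrm{Var}(q^*\mid\text{data})\ge\frac{\mathbb E\,\mathrm{Var}(p_s\mid\text{data})}{4k^2}\ge\frac d{128k^2n_s^2}.$$

This completes the lower bound.

For the upper bound, estimate each $p_s$ by Lemma 3(3) and clip the estimate $\tilde p_s$ to $[p_s^\circ-\eta,\,p_s^\circ+\eta]$. Learn every group by Lemma 3(1), and move all output rates to $q^*(\tilde p)$ by Lemma 1. By (9),

$$R-R^*\le C\sum_s(\tilde p_s-p_s)^2+\sum_sK_s.$$

Taking expectations gives the claim. The exponentially small term is absorbed because $d\ge1$. ∎
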